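\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\CC{\mathcal{C}}
\def\GG{\mathcal{G}}
\def\UU{\mathcal{U}}
\def\VV{\mathcal{V}}
\def\GL{\mathrm{GL}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Arbitrary truncations of Haar random matrices]
{Arbitrary truncations of Haar random matrices in $\GL_N(\Z_m)$:
the order of the distance to uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every nonempty set of entries of a Haar random matrix in $\GL_N(\Z_m)$, we determine the total variation distance to independent uniform variables, up to factors depending only on $m$. For fixed $m$, the distance tends to zero if and only if the matching number of the deleted positions tends to infinity, and we find the fastest and the slowest possible rates. The order of the distance is also determined over any fixed compact ring with open Jacobson radical and, up to an additive term $q^{-N}$, for any system of linear forms in the entries over a fixed finite field $\F_q$.
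\end{abstract}

\maketitle

\section{Introduction}

A small corner of a Haar random orthogonal matrix resembles a matrix with independent entries, and it is natural to ask how many entries may be kept before the resemblance is lost; see \cite{Jiang}. For $\GL_N(\Z_m)$, where $\Z_m=\Z/m\Z$, Qiu \cite{Qiu} proved that a corner of fixed size becomes uniform as $N\to\infty$. He extended this to commutative compact local rings with closed maximal ideal.

Koenig and Nguyen \cite[Theorem 1.16]{KN} later studied the rank of growing corners over $\F_q$, and Lvov \cite[\S 6.1]{Lvov} considered sets of complete columns over local rings. The closest work to ours is that of Gorodetsky \cite{Gor}, over $\F_q$. He shows that the total variation distance to uniformity has order $q^{\min(S_1,S_2)-1-N}$ for an $S_1\times S_2$ corner. For general linear forms in the entries he gives an $L^2$ upper bound. For fixed $q$, he finds that convergence holds for all systems of $k$ independent forms exactly when $(N^2-k)/N\to\infty$. Braverman, Jain and Newman \cite[Lemma B.1]{BJN} show, also by an $L^2$ bound, that the distance is exponentially small when just the main diagonal is deleted.

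Here we find the order of the distance for \emph{every} nonempty set of entries (Theorem \ref{thm-main}). For each prime dividing $m$, it is the root of one explicit scalar equation. The $L^2$ bound does not give this order in general: when $\nu<N$ rows are deleted it gives $q^{-\nu/2}$ instead of $q^{-\nu}$. We deduce a necessary and sufficient condition for convergence, with optimal rates (Corollary \ref{cor-main}). In particular, it suffices to delete $\nu$ diagonal entries with $\nu\to\infty$ arbitrarily slowly. The distance then has order $((2p-1)/p^2)^{\nu/2}$, where $p$ is the least prime factor of $m$. In \S\ref{sec-gen} we treat arbitrary linear forms over $\F_q$, up to an additive term $q^{-N}$, and compact rings with open radical. Our constants depend on the ring, whereas those of \cite{Gor} are absolute.

Our starting point is the Fourier expansion used in \cite{Gor,BJN}, and the upper bound in Corollary \ref{cor-main} could also be obtained by adapting the argument of \cite{BJN}. The main new steps are an $L^2$ estimate for only the positive part of the density minus one, and the construction of test functions which match this estimate. The form of the answer is analogous to the inequalities of Rosenthal type for independent summands in \cite{JS}.

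\section{Notation}

Put $[N]=\{1,\dots,N\}$. For $E\subset[N]^2$ and an $N\times N$ matrix $X$, let
$$
X[E]=(X_{ij})_{(i,j)\in E}.
$$
If $X$ is a Haar random matrix in $\GL_N(R)$, we denote by $D_R(E)$ the total variation distance between the law of $X[E]$ and the uniform distribution on $R^E$.

We view $H=[N]^2\setminus E$ as a bipartite graph whose $2N$ vertices are the rows and the columns. Its matching number $\nu(E)$ is the largest number of deleted positions with no two in the same row or column. For a set $I$ of rows and a set $J$ of columns, $\partial I$ and $\partial J$ denote their neighbourhoods in $H$.

We write $x\ll y$ for $x\le Cy$, and $x\asymp y$ for $x\ll y\ll x$. Unless indicated otherwise, $C$ depends only on the ring of coefficients. It never depends on $N$ or $E$. Finally, $x_+=\max(x,0)$, and all $L^k$ norms refer to uniform probability measures.

\section{Main result}\label{sec-main}

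For a prime power $q$, let $\tau_q(E)$ be the positive solution of
\begin{equation}\label{def-tau}
\tau=q^{-2N}\sum_{I\times J\subset E}
\frac{(q-1)^{|I|+|J|}}{\tau+q^{-|\partial I|}+q^{-|\partial J|}}.
\end{equation}
The sum is over all pairs $(I,J)$ of subsets of $[N]$ with $I\times J\subset E$, including those in which $I$ or $J$ is empty. The right side is positive, continuous and decreasing in $\tau\ge0$, so there is exactly one such solution.

\begin{thm}\label{thm-main}
Let $m\ge2$. For all $N\ge1$ and all nonempty $E\subset[N]^2$,
$$
D_{\Z_m}(E)\asymp\sum_{p\mid m}\tau_p(E).
$$
The sum is over the primes dividing $m$, and the implied constants depend only on these primes.
\end{thm}

\begin{cor}\label{cor-main}
Fix $m\ge2$ and let $p$ be its least prime factor. For every nonempty $E\subset[N]^2$, with $\nu=\nu(E)$,
$$
p^{-\nu}\ll D_{\Z_m}(E)\ll\Big(\frac{2p-1}{p^2}\Big)^{\nu/2}.
$$
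The order on the left is attained by deleting $\nu<N$ rows, and the order on the right by deleting $\nu$ diagonal entries. In particular, for nonempty sets $E_N\subset[N]^2$, we have $D_{\Z_m}(E_N)\to0$ if and only if $\nu(E_N)\to\infty$.
\end{cor}

{\flushleft\it Simple case:} Suppose that $m=p^r$. A matrix over $\Z_m$ is invertible exactly when its reduction modulo $p$ is. Hence both a Haar matrix and a uniform matrix over $\Z_m$ arise from their reductions by lifting the entries independently and uniformly, and $D_{\Z_m}(E)=D_{\F_p}(E)$. We will show that, for every prime power $q$ and every nonempty $E$,
\begin{equation}\label{field}
D_{\F_q}(E)\asymp\tau_q(E).
\end{equation}

With \S\ref{sec-gen} in mind, we work with an arbitrary linear subspace $\CC\subset M_N(\F_q)$. Put $\langle A,B\rangle=\sum A_{ij}B_{ij}$. Let $X$, $M$ and $B$ be uniform in $\GL_N(\F_q)$, $M_N(\F_q)$ and $\CC^\perp$ respectively, and let $u,v,u',v'$ be uniform column vectors in $\F_q^N$, all independent. Let $D=D(\CC)$ be the total variation distance between the laws of $(\langle A,X\rangle)_{A\in\CC}$ and $(\langle A,M\rangle)_{A\in\CC}$. This is also the distance between the laws of $X+B$ and $M$.

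Write $u\sim v$ if $uv^T\in\CC$. For fixed $u$ this is a linear condition on $v$, and conversely. Put
$$
a(u)=\PP_v(u\sim v),\qquad b(v)=\PP_u(u\sim v).
$$
Define $\tau=\tau(\CC)>0$ and a weight $w$ by
\begin{equation}\label{def-w}
w(u,v)=\frac{\one_{u\sim v}}{\tau+a(u)+b(v)},\qquad \EE\, w(u,v)=\tau.
\end{equation}
As with \eqref{def-tau}, there is exactly one solution. Directly from the definition,
\begin{equation}\label{w}
0\le w\le1/\tau,\qquad \EE_v\,w(u,v)\le1,\qquad \EE_u\,w(u,v)\le1.
\end{equation}
In particular $\tau\le1$, and therefore
\begin{equation}\label{crude}
\tfrac13q^{-N}\le\tfrac13\PP(u\sim v)\le\tau\le\PP(u\sim v)^{1/2}.
\end{equation}

Let $\CC_E$ be the space of matrices supported in $E$. For this space, $u\sim v$ means $\supp u\times\supp v\subset E$, and we have $a(u)=q^{-|\partial\supp u|}$ and $b(v)=q^{-|\partial\supp v|}$. Thus $D(\CC_E)=D_{\F_q}(E)$ and $\tau(\CC_E)=\tau_q(E)$.

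Fix a nontrivial additive character $\psi$ of $\F_q$ and put $\chi_A(M)=\psi(\langle A,M\rangle)$. We use a formula which goes back to Hodges; see \cite[Theorem 2.1]{LH} or \cite[(1.14)]{Gor}. If $A$ has rank $r$, then
$$
\EE\,\chi_A(X)=c_r:=(-1)^r\prod_{i=0}^{r-1}(q^{N-i}-1)^{-1}.
$$
Since $\EE\,\chi_A(B)=\one_{A\in\CC}$, the density of $X+B$ with respect to the uniform distribution is $1+g$, where
$$
g=\sum_{r=1}^Ng_r,\qquad g_r=c_r\sum_{A\in\CC,\ \rank A=r}\chi_A.
$$
Consequently
\begin{equation}\label{fourier}
D=\EE\,g_+,\qquad \EE\,g=0,\qquad
\EE[g\chi_A]=c_{\rank A}\quad(A\in\CC\setminus\{0\}).
\end{equation}
As $\prod_{i\ge1}(1-2^{-i})>1/4$, we also have
\begin{equation}\label{sizes}
|c_r|\le4q^{-Nr+r(r-1)/2},\qquad|\GL_r(\F_q)|\ge\tfrac14q^{r^2}.
\end{equation}

For independent uniform vectors $u_i,v_i$, orthogonality of characters gives the following identity, familiar from the theory of analytic rank \cite{GW}:
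$$
\beta_r:=\PP\Big(\sum_{i=1}^ru_iv_i^T\in\CC\Big)=\EE\,q^{-r\rank B}.
$$
So $\beta_r$ is nonincreasing in $r$. Put $\sigma=\sigma(\CC)=\beta_2^{1/2}$, and note that $q^{-N}\le\sigma\le1$.

The first three lemmas give the upper bound in \eqref{field}.

\begin{lem}\label{lem-cover}
There are sets $\UU,\VV\subset\F_q^N$, each of density at most $4\tau$, such that
$$
\varepsilon:=\PP(u\sim v,\ u\notin\UU,\ v\notin\VV)\le18\tau^2.
$$
\end{lem}

\begin{proof}
The functions $\rho(u)=\EE_v\,w(u,v)$ and $\rho'(v)=\EE_u\,w(u,v)$ have mean $\tau$. Hence $\UU=\{\rho>1/4\}$ and $\VV=\{\rho'>1/4\}$ have density at most $4\tau$. Since $\one_{u\sim v}=(\tau+a(u)+b(v))w(u,v)$,
$$
\varepsilon\le\tau^2+\EE[a(u)\rho(u)\one_{u\notin\UU}]
+\EE[b(v)\rho'(v)\one_{v\notin\VV}].
$$
Now $a(u)\le4\tau+\PP_v(u\sim v,\ v\notin\VV)$, so the first expectation is at most $4\tau^2+\varepsilon/4$. The same holds for the second. Thus $\varepsilon\le9\tau^2+\varepsilon/2$.
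\end{proof}

\begin{lem}\label{lem-upper}
We have $D\le\|g_+\|_2\ll\tau+\sigma$.
\end{lem}

\begin{proof}
The first inequality follows from \eqref{fourier}. A matrix of rank $r$ has $|\GL_r(\F_q)|$ representations as $\sum_{i=1}^ru_iv_i^T$. By Parseval's identity and \eqref{sizes},
$$
\|g_r\|_2^2\le\frac{c_r^2\,q^{2Nr}\beta_r}{|\GL_r(\F_q)|}\le64q^{-r}\beta_r.
$$
Summing over $r\ge2$ gives $\|g-g_1\|_2\le6\sigma$. It remains to show that $\|(g_1)_+\|_2\ll\tau$.

For $\Omega\subset\F_q^N\times\F_q^N$, put
$$
T(\Omega)=\sum_{(u,v)\in\Omega,\ u\sim v}\chi_{uv^T}.
$$
The trivial character occurs here at most $2q^N-1$ times, and every other character at most $q-1$ times. So if the sum has $n$ terms, then
\begin{equation}\label{T}
\|T(\Omega)\|_2\le2q^N+\sqrt{qn}.
\end{equation}
With $\UU,\VV$ as in Lemma \ref{lem-cover}, we have
\begin{align*}
2q^N-1-(q-1)(q^N-1)g_1&=T(\F_q^N\times\F_q^N)\\
&=T(\UU\times\F_q^N)+T(\F_q^N\times\VV)\\
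&\qquad-T(\UU\times\VV)+T(\UU^c\times\VV^c).
\end{align*}
For fixed $u$, the sum of $\psi(u^TMv)$ over the subspace $\{v:u\sim v\}$ is nonnegative. Hence $T(\UU\times\F_q^N)\ge0$ pointwise, and likewise $T(\F_q^N\times\VV)\ge0$. Therefore
$$
(q-1)(q^N-1)(g_1)_+\le2q^N+|T(\UU\times\VV)|+|T(\UU^c\times\VV^c)|.
$$
Each of the last two sums has at most $18\tau^2q^{2N}$ terms. By \eqref{T} and \eqref{crude}, we get $\|(g_1)_+\|_2\ll q^{-N}+\tau\ll\tau$.
\end{proof}

The next lemma is special to the spaces $\CC_E$. Its proof switches connected components between two independent sets of $H$, a device known from the hard-core model \cite{BS}.

\begin{lem}\label{lem-switch}
If $\CC=\CC_E$, then $\sigma^2\le135q\,\tau^2$.
\end{lem}

\begin{proof}
We may assume that $\tau\le\sigma$. Label row $i$ by $x_i=(u_i,u_i')$ and column $j$ by $y_j=(v_j,v_j')$. Then $\sigma^2$ is the probability that $x_i\cdot y_j=0$ on every edge of $H$. For one edge this has probability
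$$
\gamma=q^{-1}+q^{-2}-q^{-3}.
$$
Disjoint edges give independent events, so $\tau^2\le\sigma^2\le\gamma^{\nu(E)}$. Note also that
\begin{equation}\label{gamma}
\gamma\ge\frac1q,\qquad
\frac{(q+1)\gamma}{2}=\frac12+\frac1q-\frac1{2q^3}\le\frac{15}{16}.
\end{equation}

Let $W$ be a set of vertices. Suppose that the subgraph of $H$ induced on $W$ has $n(W)$ isolated vertices and $k=k(W)$ other components, and put
$$
\pi(W)=q^{-4N}(q-1)^{|W|}(q+1)^{n(W)}.
$$
Consider the labellings which are nonzero exactly on $W$. The orthogonality conditions say that, in each component, the row labels lie on one line of $\F_q^2$ and the column labels on the orthogonal line. There are $q+1$ lines, so
\begin{equation}\label{sigma-W}
\sigma^2=\sum_W\pi(W)(q+1)^{k(W)}.
\end{equation}

We now bound $\tau^2=\EE[w(u,v)w(u',v')]$ from below. Given $W$, choose $\lfloor k/2\rfloor$ of its $k$ nontrivial components, which can be done in at least $2^k/(k+1)$ ways. Require $u_i'=0$ and $v_j=0$ on the chosen components, and $u_i=0$ and $v_j'=0$ on the other nontrivial components. Require also that the labels be nonzero exactly on $W$. Each of these events has probability $\pi(W)$. They are disjoint as $W$ and the choice vary, and each implies $u\sim v$ and $u'\sim v'$.

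Every chosen component contributes a vertex to $\partial\supp u$ and a vertex to $\partial\supp v'$. Every other nontrivial component does the same for $u'$ and $v$. Hence $a(u)$, $b(v)$, $a(u')$ and $b(v')$ are all at most
$$
q^{-\lfloor k/2\rfloor}\le q^{1/2}\gamma^{k/2}.
$$
Moreover $k\le\nu(E)$, so $\tau\le\gamma^{k/2}$. On these events we therefore have $w(u,v)w(u',v')\ge\gamma^{-k}/(9q)$. By \eqref{gamma} and the inequality $(16/15)^k\ge(k+1)/15$,
$$
\tau^2\ge\sum_W\pi(W)\frac{(2/\gamma)^{k(W)}}{9q\,(k(W)+1)}
\ge\frac1{135q}\sum_W\pi(W)(q+1)^{k(W)}.
$$
Comparison with \eqref{sigma-W} finishes the proof.
\end{proof}

We turn to the lower bound. The following lemma is a one-sided version of the classical way to bound an $L^1$ norm from below by H\"older's inequality.

\begin{lem}\label{lem-test}
Let $\Lambda>0$ and $K\ge1$. Suppose that $\|g_+\|_2\le K\Lambda$, and that some real function $h$ on $M_N(\F_q)$ satisfies
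$$
\EE[gh]\ge\Lambda/K,\qquad\EE[gh^2]\ge-K\Lambda,\qquad\EE\,h^8\le K.
$$
Then $D\ge\Lambda/(16K^7)$.
\end{lem}

\begin{proof}
Put $F=(1+K^{-2}h)^2$. Then $F\ge0$ and $\|F\|_4\le4$. Since $\EE\,g=0$, we have $\EE[gF]\ge K^{-3}\Lambda$. H\"older's inequality with exponents $2,4,4$ gives
$$
K^{-3}\Lambda\le\EE[g_+F]\le\|g_+\|_1^{1/2}\|g_+\|_2^{1/2}\|F\|_4
\le4(DK\Lambda)^{1/2},
$$
and the claim follows by squaring.
\end{proof}

To estimate moments we use Sylvester's rank inequality, in the form
\begin{equation}\label{sylvester}
\dim\operatorname{span}(u_1,\dots,u_k)+\dim\operatorname{span}(v_1,\dots,v_k)
\le k+\rank\sum_{j=1}^ku_jv_j^T.
\end{equation}

\begin{lem}\label{lem-lower}
If $\sigma\le K_0\tau$, then $D+q^{-N}\gg\tau$, with a constant depending only on $q$ and $K_0$.
\end{lem}

\begin{proof}
We may assume that $\tau\ge4q^{-N}$. Lemma \ref{lem-upper} gives $\|g_+\|_2\ll\tau$. We apply Lemma \ref{lem-test} with $\Lambda=\tau$ and
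$$
h=-q^{-N}\sum_{u\ne0,\ v\ne0}w(u,v)\chi_{uv^T}.
$$
This function is real because $w(-u,v)=w(u,v)$. We check its three required properties in turn.

By \eqref{w}, the pairs with $u=0$ or $v=0$ contribute at most $2q^{-N}$ to $\EE\,w$. So \eqref{fourier} gives
$$
\EE[gh]\ge\tau-2q^{-N}\ge\tau/2.
$$

Next expand $\EE[gh^2]$ by \eqref{fourier}. The only negative terms are those for which $uv^T+u'v'^T$ has rank one. This forces $u'$ to be proportional to $u$, or $v'$ to $v$. For fixed $(u,v)$, the sum of $w(u',v')$ over such pairs is at most $2(q-1)q^N$, by \eqref{w}. Hence
$$
\EE[gh^2]\ge-\frac{2(q-1)q^N}{q^N-1}\,\tau\ge-2q\tau.
$$

Finally,
$$
\EE\,h^8=q^{-8N}\sum\prod_{j=1}^8w(u_j,v_j),
$$
where the sum is over nonzero vectors with $\sum_ju_jv_j^T=0$. Sort these tuples according to the space of linear relations among the $u_j$ and the space of linear relations among the $v_j$. Both are subspaces of $\F_q^8$, so the number of classes is bounded in terms of $q$.

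Fix a class. Call $u_j$ \emph{new} if it is not in the span of $u_1,\dots,u_{j-1}$, and likewise for $v_j$. The class determines which vectors are new, and it expresses every other vector as a fixed combination of its predecessors. Let $t_j\in\{0,1,2\}$ be the number of new vectors among $u_j,v_j$. Then $\sum t_j\le8$ by \eqref{sylvester}.

Given the earlier pairs, \eqref{def-w} and \eqref{w} bound the sum of $w(u_j,v_j)$ over the possible $j$th pairs by $1/\tau$, $q^N$ or $q^{2N}\tau$, according as $t_j$ is $0$, $1$ or $2$. In each case this bound equals $q^N(q^N\tau)^{t_j-1}$. The class thus contributes at most $(q^N\tau)^{\sum t_j-8}\le1$ to $\EE\,h^8$. Hence $\EE\,h^8\ll1$.
\end{proof}

Now take $\CC=\CC_E$. Lemmas \ref{lem-upper}, \ref{lem-switch} and \ref{lem-lower} give $D\ll\tau\ll D+q^{-N}$. Since $E$ is nonempty, $\CC_E$ contains a matrix of rank one, and \eqref{fourier} gives $2D=\|g\|_1\ge|c_1|\ge q^{-N}$. This proves \eqref{field}.

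{\flushleft\it General case:} Let $m=p_1^{r_1}\cdots p_s^{r_s}$ with distinct primes $p_i$. Under the Chinese remainder isomorphism, the law of $X[E]$ and the uniform distribution both become products of their counterparts over the rings $\Z_{p_i^{r_i}}$. The total variation distance between two product measures lies between the maximum and the sum of the distances between their factors. Thus
\begin{equation}\label{product}
\max_iD_{\F_{p_i}}(E)\le D_{\Z_m}(E)\le\sum_iD_{\F_{p_i}}(E),
\end{equation}
and Theorem \ref{thm-main} follows from \eqref{field}. \qed

\begin{proof}[Proof of Corollary \ref{cor-main}]
Put $\theta_q=(2q-1)/q^2$. This is the probability that $u_iv_j=0$, and it decreases with $q$. A maximum matching of $H$ gives $\PP(u\sim v)\le\theta_q^\nu$. By K\H{o}nig's theorem, some $\nu$ vertices meet all the edges of $H$. If the corresponding coordinates of $u$ and $v$ vanish, then $u\sim v$; so $\PP(u\sim v)\ge q^{-\nu}$. By \eqref{crude},
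\begin{equation}\label{tau-nu}
\tfrac13q^{-\nu}\le\tau_q(E)\le\theta_q^{\nu/2}.
\end{equation}
Theorem \ref{thm-main} now gives the two bounds and the criterion for convergence.

Suppose that $\nu<N$ rows are deleted. If $u\sim v$, then either $u$ vanishes on these rows and $a(u)=1$, or $v=0$ and $b(v)=1$. Hence $\tau_q(E)\le\PP(u\sim v)\le2q^{-\nu}$ for every $q$.

Suppose instead that $H=\{(i,i):i\le\nu\}$. Then $\PP(u\sim v)=\theta_q^\nu$. Conditionally on $u\sim v$, the pairs $(u_i,v_i)$ with $i\le\nu$ are independent, and each of $u_i,v_i$ is nonzero with probability $\alpha=(q-1)/(2q-1)$. The quantities $-\log_qa(u)$ and $-\log_qb(v)$ count these nonzero coordinates. Strict convexity of $x\log x$ gives $(2q-1)^{2q-1}>q^{2q}$, which is equivalent to $q^{-\alpha}<\theta_q^{1/2}$.

By the law of large numbers, once $\nu$ is large in terms of $q$, both $a(u)$ and $b(v)$ are at most $\theta_q^{\nu/2}$ with conditional probability at least $1/2$. Then \eqref{def-w} and \eqref{tau-nu} give $\tau_q(E)\ge\theta_q^{\nu/2}/6$. For bounded $\nu$, the lower bound in \eqref{tau-nu} suffices.
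\end{proof}

\begin{rem}
Here are three further examples. In each, we use that the pairs with $u=0$ or $v=0$ contribute at most $2q^{-N}$ to \eqref{def-w}.
\begin{enumerate}
\item For $E=[S]^2$, the other related pairs have probability $\asymp q^{2(S-N)}$, and $a=b=q^{S-N}$ on them. So $\tau_q(E)\asymp q^{S-N}$, in agreement with \cite[Theorem 1.8]{Gor}. Fixing $S$ recovers Qiu's theorem.
\item If $E$ is the diagonal, there are $N(q-1)^2$ other related pairs, with $a=b=q^{1-N}$. So $\tau_q(E)\asymp\sqrt N\,q^{-N}$. Thus the total variation bound in \cite[Corollary 1.5]{Gor} is sharp for fixed $q$.
\item Let $E=\{(i,j):i\le j\}$. Sorting by $k=\max\supp u$ and $l=\min\supp v$ gives
$$
\tau\asymp q^{-N}+\sum_{k\le l}\frac{q^{k-l-N}}{\tau+q^{-k}+q^{l-N}}.
$$
Dropping $\tau$ from the denominators gives $\tau\ll q^{-N/2}$, and the term $k=l=\lceil N/2\rceil$ then gives $\tau\asymp q^{-N/2}$. By contrast, $\|g\|_2\ge\|g_1\|_2\gg\sqrt N\,q^{-N/2}$.
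\end{enumerate}
\end{rem}

\section{A generalization}\label{sec-gen}

Over a finite field we may observe arbitrary linear forms in the entries, spanning a subspace $\CC$. Recall that $\tau(\CC)$ is defined by \eqref{def-w}, and that $\sigma(\CC)^2$ is the average of $q^{-2\rank B}$ over $B\in\CC^\perp$.

\begin{thm}\label{thm-linear}
For every $N\ge1$ and every linear subspace $\CC\subset M_N(\F_q)$,
$$
D(\CC)+q^{-N}\asymp\tau(\CC)+\sigma(\CC),
$$
with constants depending only on $q$.
\end{thm}

\begin{rem}
The term $\sigma$ cannot be omitted. If $\CC^\perp$ is a copy of the field $\F_{q^N}$ acting on $\F_q^N$, then $u\sim v$ only when $u=0$ or $v=0$. So $\tau\asymp q^{-N}$, while $\sigma\asymp q^{-N/2}$.
\end{rem}

For the proof we need a test function made of matrices of rank two. Call $u$ \emph{heavy} if $a(u)\ge\sigma$, and $v$ \emph{heavy} if $b(v)\ge\sigma$. The zero vector is heavy in both senses. Let $\GG$ be the set of matrices $uv^T+u'v'^T\in\CC$ such that no nontrivial linear combination of $u,u'$ is heavy and no nontrivial linear combination of $v,v'$ is heavy. These matrices have rank two, and the condition depends only on their column and row spaces. Put $\lambda=q^N\sigma^{1/2}\ge1$.

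Given subspaces $Y,Z\subset\F_q^N$, define the \emph{excess} of a matrix to be the dimension of its column space modulo $Y$ plus the dimension of its row space modulo $Z$.

\begin{lem}\label{lem-excess}
Suppose that $\dim Y,\dim Z\le16$. The number of matrices in $\GG$ of excess $t$ is $\ll\lambda^t$. For $t=1$ it is $\ll q^N\sigma$.
\end{lem}

\begin{proof}
Let $A\in\GG$ have column space $Y_A$, row space $Z_A$ and excess $t$. The matrix $A$ identifies $Z_A$ with the dual of $Y_A$, and its representations $uv^T+u'v'^T$ correspond to pairs of dual bases. Choose a basis $u,u'$ of $Y_A$ adapted both to $Y_A\cap Y$ and to the annihilator of $Z_A\cap Z$. Then $Y_A\cap Y$ is spanned by a subset of $\{u,u'\}$, and $Z_A\cap Z$ by a subset of $\{v,v'\}$.

These subsets contain $4-t$ vectors in all, none of them heavy. The number of choices for them is bounded in terms of $q$. Fix such a choice, and let the remaining $t$ vectors be independent and uniform. Then
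$$
\PP(uv^T+u'v'^T\in\CC)=\EE_B[\varphi(B)\varphi'(B)],
$$
where $\varphi(B)$ is the average of $\psi(u^TBv)$ over the random vectors among $u,v$, and $\varphi'$ is defined in the same way from $u',v'$. There are three possibilities.
\begin{itemize}
\item If $u$ and $v$ are both fixed, then $|\varphi|=1$.
\item If only $u$ is fixed, then $\varphi=\one_{u^TB=0}$, whose mean is $a(u)\le\sigma$. The case in which only $v$ is fixed is symmetric.
\item If neither is fixed, then $\varphi=q^{-\rank B}$ and $\EE\,\varphi^2=\sigma^2$.
\end{itemize}
Thus $\|\varphi\|_2\le\sigma^{s/2}$ when $s$ of the two vectors are random, and similarly for $\varphi'$. By the Cauchy--Schwarz inequality, the probability is at most $\sigma^{t/2}$. For $t=1$ it is at most $\sigma$, by the first two cases. Multiplying by $q^{Nt}$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-linear}]
The upper bound follows from Lemma \ref{lem-upper} and \eqref{crude}. For the lower bound, Lemma \ref{lem-lower} lets us assume that $\sigma\ge88(q+1)\tau$. Then $\|g_+\|_2\ll\sigma$, and we must show that $D\gg\sigma$.

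We first estimate $|\GG|$. Take $\UU,\VV$ from Lemma \ref{lem-cover}. A heavy $u\notin\UU$ satisfies
$$
\PP_v(u\sim v,\ v\notin\VV)\ge\sigma-4\tau\ge\tau.
$$
By Markov's inequality, $\PP(u\text{ heavy})\le4\tau+18\tau=22\tau$. Consequently
\begin{align*}
\PP(u\text{ heavy},\ uv^T+u'v'^T\in\CC)
&=\EE_B\big[\PP_u(u\text{ heavy},\ u^TB=0)\,q^{-\rank B}\big]\\
&\le22\tau\sigma.
\end{align*}
An invertible linear substitution in $(u,u')$, with the dual substitution in $(v,v')$, preserves both the uniform measure and the matrix $uv^T+u'v'^T$. So the same bound holds for every nontrivial combination of $u,u'$, and symmetrically for $v,v'$.

Heaviness is invariant under nonzero scalars, and up to scalars there are $2(q+1)$ combinations to consider. Hence
$$
\sigma^2\ge\PP(uv^T+u'v'^T\in\GG)\ge\sigma^2-44(q+1)\tau\sigma\ge\sigma^2/2.
$$
Each element of $\GG$ has $|\GL_2(\F_q)|$ representations, so $|\GG|\asymp q^{4N}\sigma^2=\lambda^4$.

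We apply Lemma \ref{lem-test} with $\Lambda=\sigma$ and
$$
h=\lambda^{-2}\sum_{A\in\GG}\chi_A,
$$
which is real because $\GG=-\GG$. By \eqref{fourier},
$$
\EE[gh]=c_2\lambda^{-2}|\GG|\gg q^{-2N}\lambda^2=\sigma.
$$

The negative terms in $\EE[gh^2]$ come from pairs $A,A'\in\GG$ for which $A+A'$ has rank $1$ or $3$. By \eqref{sylvester}, the excess of $A'$ relative to the column and row spaces of $A$ is at most this rank. By Lemma \ref{lem-excess} and \eqref{sizes}, these terms have total absolute value
$$
\ll\lambda^{-4}|\GG|\big((1+q^N\sigma)q^{-N}+\lambda^3q^{-3N}\big)
\ll q^{-N}+\sigma+\sigma^{3/2}\ll\sigma.
$$

Finally, $\lambda^{16}\EE\,h^8$ is the number of solutions of $A_1+\dots+A_8=0$ in $\GG$. Let $t_j$ be the excess of $A_j$ relative to the sums of the column spaces and of the row spaces of its predecessors. By \eqref{sylvester}, $\sum t_j\le16$. Choosing the $A_j$ one after another and using Lemma \ref{lem-excess}, we find $\ll\lambda^{16}$ solutions. So $\EE\,h^8\ll1$, and Lemma \ref{lem-test} gives $D\gg\sigma$.
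\end{proof}

We end with other coefficient rings. Let $R$ be a nonzero compact Hausdorff topological ring with identity, not necessarily commutative, whose Jacobson radical $\mathfrak r$ is open. All nonzero finite rings with identity are of this kind. So are the local rings considered in \cite{Qiu}, because their maximal ideal is closed and has finite index \cite[Lemma 3]{Warner}. The ring $R/\mathfrak r$ is finite and semisimple, so by Wedderburn's theorems
$$
R/\mathfrak r\simeq M_{n_1}(\F_{q_1})\times\dots\times M_{n_s}(\F_{q_s}).
$$
Let $E^{(n)}\subset[nN]^2$ be obtained from $E$ by replacing each position with a full $n\times n$ block.

\begin{thm}\label{thm-ring}
Let $R$ be as above. For all $N\ge1$ and all nonempty $E\subset[N]^2$,
$$
D_R(E)\asymp\sum_{i=1}^s\tau_{q_i}\big(E^{(n_i)}\big),
$$
with constants depending only on $q_1,\dots,q_s$. In particular, for nonempty sets $E_N\subset[N]^2$, we have $D_R(E_N)\to0$ if and only if $\nu(E_N)\to\infty$.
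\end{thm}

\begin{proof}
The Jacobson radical of $M_N(R)$ is $M_N(\mathfrak r)$. Hence $\GL_N(R)$ is the preimage of $\GL_N(R/\mathfrak r)$, and it is compact and open. Multiplication by an invertible matrix is a continuous automorphism of the compact additive group $M_N(R)$, so it preserves the additive Haar measure. The normalized restriction of this measure to $\GL_N(R)$ is therefore the Haar measure of $\GL_N(R)$.

Its density depends only on the reduction modulo $\mathfrak r$, and so does the density of $X[E]$. It follows that $D_R(E)=D_{R/\mathfrak r}(E)$. Now
$$
\GL_N(R/\mathfrak r)\simeq\prod_{i=1}^s\GL_{n_iN}(\F_{q_i}),
$$
and truncation to $E$ corresponds to truncation to $E^{(n_i)}$ in the $i$th factor. The first assertion follows from \eqref{field} by the argument used for \eqref{product}.

Replacing positions with blocks multiplies the sizes of matchings and of vertex covers by $n$. So K\H{o}nig's theorem gives $\nu(E^{(n)})=n\,\nu(E)$, and the second assertion follows from \eqref{tau-nu}.
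\end{proof}

\end{document}
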